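# Outrunning the Red Queen

Claude

*Autonomous unpublished manuscript*

# Exact Conditions on Isotropic Mutation in Pie Games

## ABSTRACT

A coevolutionary hill-climber is only required to beat its parent, so it may keep losing to earlier ancestors. This is the Red Queen effect. For planar *pie games* with mutations uniform in a disc, Funes and Pujals showed that the center of mass of the winning region decides whether it occurs. We determine how far their criterion extends. For every symmetric polyhedral pie game, in any dimension, and every fixed isotropic mutation operator, we give a necessary and sufficient condition for progress.

In intransitive planar games the criterion holds whenever the step length has finite mean. With infinite mean the center of mass becomes irrelevant, and progress is equivalent to a summability condition of Pruitt. Thus isotropic Cauchy mutation fails on every intransitive planar pie game, while step lengths with tail $\exp(-(\log r)^\beta)$ succeed on all pie games exactly when $\beta<1/2$. We also obtain a lower bound: a hill-climber of this kind that progresses on the balanced game must travel a distance $\exp(\omega(\log^2 n))$ in $n$ generations, and the exponent 2 is optimal.

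**Categories and Subject Descriptors:** I.2.8 [**Artificial Intelligence**]: Problem Solving, Control Methods, and Search; G.3 [**Probability and Statistics**]: Stochastic processes

**General Terms:** Algorithms, Theory

**Keywords:** Coevolution, intransitivity, numbers games, heavy-tailed mutation.

## 1. INTRODUCTION

Without an external fitness function, progress has to be measured against the past. Cliff and Miller [1] proposed playing the current champion against the champions of earlier generations. In an intransitive game this test can fail forever, although every generation defeats the one before it.

Watson and Pollack [13] isolated the difficulty in their Intransitive Numbers Game (ING). Funes and Pujals [5] placed ING in the family of pie games, where the winner depends only on the direction from one player to the other. With mutations uniform in a disc, they found that the hill-climber progresses exactly when the center of mass of the winning region lies inside that region. For the other games they turned to separate populations of teachers and learners, following de Jong and Pollack [2]. They ended by asking for an algorithm that explores all directions of progress.

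That analysis uses one mutation operator. A common response to a failing search is to give mutation a heavier tail [12, 14]. This has a plausible benefit in a pie game, because a very long winning step beats the whole earlier lineage at once. On the other hand, two long winning steps can add up to a loss.

Here we settle the balance between these effects for all fixed isotropic mutations, with no regularity assumption on the step length. The answer is not monotone in the weight of the tail. On ING, light tails succeed, heavier tails fail, and extremely heavy tails succeed again. The last class solves every pie game with a single individual and explores every winning direction. No other fixed isotropic operator solves the balanced game, even with a tournament among any fixed number of mutants.

The closest mathematical work concerns the largest terms of a random sum. Pruitt [11] characterized the laws for which one term almost surely dominates. Under his condition, López Hernández and Wade [9, Theorem 6.1] identified the limit directions of a walk with independent step lengths and directions. In our setting these form the *closure* of the set of winning directions. The walk thus keeps approaching the boundary between winning and losing, and their result does not say on which side it falls. We also use ideas from strong laws for trimmed sums [7, 10] and for sums without a mean [4]. Our contribution is the exact test for remaining in the winning region, including its dependence on the game. The proofs assume only standard probability theory [3, 8].

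## 2. PIE GAMES

*Definition 1.* Cut $\mathbb R^d$, $d\ge2$, into open convex *chambers* by finitely many hyperplanes through $0$. Give each chamber a sign, so that opposite chambers have opposite signs. The *positive region* $C$ is the interior of the union of the closed positive chambers. In the resulting *pie game*, $y'$ *beats* $y$ if $y'-y\in C$. The game is *intransitive* if there are $x,y\in C$ with $x+y\notin C$.

For $d=2$ these are the symmetric pie games of [5]. The negative region is $-C$, and the complement of $C$ is the union of the closed negative chambers. We use three intransitive examples.

- **ING** has positive sectors $(0^\circ,90^\circ)$, $(135^\circ,180^\circ)$ and $(270^\circ,315^\circ)$.
- The **balanced game** has six sectors of $60^\circ$ with alternating signs.
- In the **majority game** on $\mathbb R^3$, the player who is larger in at least two coordinates wins.

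### 2.1 Walls

*Definition 2.* A *wall* is a linear form $\ell$ of norm one such that $C$ coincides with $\{\ell>0\}$ near some point $z\ne0$ with $\ell(z)=0$.

*Definition 3.* Let $\Theta$ be uniform on the unit vectors of $C$. The *center of mass* and the *margin* of the game are

$$m=E\Theta,\qquad \gamma=\min\{\ell(m):\ell\text{ is a wall}\}.$$

In the balanced game $m=0$. In ING, $m$ is a positive multiple of $(1,1)$, so $m\in C$. In the majority game the walls are the three coordinates and $m$ is a positive multiple of $(1,1,1)$, so $m\in C$ and $\gamma>0$.

We write $x^-=\max(-x,0)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that may depend on the game, the mutation operator and other fixed parameters. There are finitely many walls, and each satisfies

$$P(|\ell(\Theta)|\le t)\lesssim t. \tag{1}$$

LEMMA 1.

*(a) If $x\in C$ and $y\in-C$, some wall has $\ell(x)\ge0\ge\ell(y)$.*

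*(b) For each wall $\ell$ there is $c>0$ such that $P(\Theta+y\in-C)\ge c\,\ell(y)^-$ whenever $|y|\le c$.*

*(c) In an intransitive game there are $\delta\in(0,1)$ and nonempty open subsets $U_1,U_2\subset C$ of the unit sphere such that*

$$r_1\theta_1+r_2\theta_2+z\in-C\quad\text{for all }\theta_i\in U_i,\ r_i\in[1,2],\ |z|\le\delta.$$

*(d) An intransitive planar game with $m\in C$ has $\gamma<0$.*

Proof. (a) Perturb $x,y$ so that the segment between them avoids $0$ and crosses the hyperplanes one at a time. Somewhere it passes from a positive to a negative chamber, which gives the wall. Let the perturbation tend to zero along a sequence for which this wall is the same.

(b) Choose a unit vector $z$ with $\ell(z)=0$, and $\rho>0$, such that $C$ coincides with $\{\ell>0\}$ within distance $2\rho$ of $z$. Let $|y|\le\rho$. Every unit vector $\theta$ with $|\theta-z|<\rho$ and $0<\ell(\theta)<\ell(y)^-$ satisfies $\theta\in C$ and $\theta+y\in-C$. These vectors have spherical measure $\gtrsim\ell(y)^-$.

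(c) Take $x,y\in C$ with $x+y\notin C$. After perturbing $x$, we have $x+y\in-C$, and then $x,y$ are linearly independent. Let $(x',y')$ be the maximal open subinterval of the segment $[x,y]$ that contains the midpoint and lies in $-C$. Its endpoints lie in $\overline C$, and all their combinations with positive coefficients lie in $-C$. Normalize $x',y'$ to unit length. The set $\{r_1x'+r_2y':r_i\in[1,2]\}$ is compact and $-C$ is open. So we may take $\delta$ small and let $U_1,U_2$ be the unit vectors of $C$ sufficiently near $x',y'$.

(d) Follow a half circle from direction $-m$ to direction $m$. Suppose it passes from $C$ to $-C$ at a point $z$, with tangent $w$ and wall $\ell$. Then $\ell(w)<0$ and $m=sz+tw$ with $t>0$, so $\ell(m)<0$. If there is no such passage, the half circle has just one sign change. Then $C$ is a half-plane and the game is transitive. ∎

## 3. PROGRESS OR RED QUEEN?

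*Definition 4.* An *isotropic mutation* adds a vector of random length $R\in(0,\infty)$ in an independent, uniform direction. The law of $R$ is fixed but arbitrary. The *hill-climber* $C(1+1)$ starts at $0$, draws independent mutations, and replaces the parent whenever the mutant beats it.

Half of all mutations are accepted, whatever their length. Counting only those, as in [5], generation $n$ is

$$Y_n=X_1+\dots+X_n,\qquad X_i=R_i\Theta_i,$$

where the $R_i$ and $\Theta_i$ are independent copies of $R$ and $\Theta$. Put $S_n=\sum_{i\le n}R_i$ and $Q_n=\sum_{i\le n}R_i^2$.

*Definition 5.* The algorithm *progresses* if, almost surely, each generation is beaten by all sufficiently late generations. It is *Red Queen* (RQ) if, almost surely, each generation beats infinitely many later ones.

REMARK 2. *Exactly one of these holds, and RQ holds if and only if $P(Y_n\in-C\text{ infinitely often})>0$.* Indeed, this probability is 0 or 1 by the Hewitt–Savage law. Also, $(Y_{k+n}-Y_k)_n$ has the same law for every $k$, and draws have probability zero.

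*Definition 6.* A step has *level* $k\ge0$ if its length is in $[2^k,2^{k+1})$. Define

$$q_k=P(R\ge2^k),\quad p_k=q_k-q_{k+1},\quad a_k=E\min(R/2^k,1),\quad n_k=\lceil1/a_k\rceil,$$

$$u_k=\frac{p_k}{q_k},\qquad v_k=\frac{q_k}{a_k},\qquad h_k=\frac{p_k}{a_k}=u_kv_k,\qquad \varphi_k=E\min\big(1,2^{-k}\sqrt{Q_{n_k}}\big),$$

with $u_k=1$ if $q_k=0$.

The last four quantities lie in $[0,1]$, and $a_k$ decreases to zero. Informally, $n_k$ is the time needed to cover a path of length $2^k$, and $h_k$ is the expected number of steps of level $k$ in that time. Two conditions will matter:

$$\textbf{(P)}\ \ \sum_k u_k^2<\infty,\qquad\qquad\textbf{(M)}\ \ \sum_k v_k^2<\infty.$$

Up to the convention for endpoints, (P) is Pruitt's condition [11] for $\max_{i\le n}R_i/S_n\to1$ almost surely. Condition (M) is a slight weakening of $ER<\infty$, of the kind used for trimmed sums [7, 10].

THEOREM 3. *In an intransitive pie game, $C(1+1)$ with isotropic mutation progresses if and only if one of the following holds:*

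1. *(P);*
2. *$m\in C$, $\gamma<0$ and $ER<\infty$;*
3. *$m\in C$, $\gamma=0$, (M), and $\sum_k h_k\varphi_k<\infty$;*
4. *$m\in C$, $\gamma>0$ and (M).*

*Otherwise it is RQ.*

The proof begins by sorting the mutation operators into three classes.

LEMMA 4.

*(a) If $\sum h_k^2<\infty$, then (P) or (M) holds.*

*(b) If (M) holds, then $\limsup u_k>0$. In particular, (P) fails.*

*(c) If (M) holds and $ER=\infty$, then $\sum h_k=\infty$.*

Proof. Comparing the integrands gives

$$a_k/2\le a_{k+1}\le a_k(1+v_k)/2. \tag{2}$$

Hence $v_{k+1}\ge2(1-u_k)v_k/(1+v_k)$, and therefore

$$u_k\le\tfrac14\ \Longrightarrow\ v_{k+1}\ge\min(v_k,\tfrac12). \tag{3}$$

If $v_k\to0$, then (2) also gives, for large $k$,

$$v_k=\sum_{j\ge k}h_j\,a_j/a_k\le\sum_{j\ge k}(3/4)^{j-k}h_j. \tag{4}$$

Convolution with a geometric sequence preserves both summability and square-summability.

(a) If $v_k\to0$, then (4) gives (M). Otherwise $v_k\ge\varepsilon$ infinitely often, for some $\varepsilon\in(0,1/2]$. Eventually $h_k\le\varepsilon/4$, and from then on $v_k\ge\varepsilon$ implies $v_{k+1}\ge\varepsilon$ by (3). So $u_k\le h_k/\varepsilon$ for all large $k$, which gives (P).

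(b) If $u_k\to0$, all $v_k$ are positive and (3) keeps them away from zero. This contradicts (M).

(c) If $\sum h_k<\infty$, then $\sum v_k<\infty$ by (4). By (2), $E\min(R,2^k)=2^ka_k\le\prod_{j<k}(1+v_j)$ is bounded, so $ER<\infty$. ∎

Proof of Theorem 3. We use the propositions of Sections 4 and 5. Under (P), Proposition 8 gives progress. In case 2, the strong law gives $Y_n/n\to(ER)m\in C$. Cases 3 and 4 are Proposition 13.

Conversely, suppose none of the four cases holds. If (M) fails, then $\sum h_k^2=\infty$ by Lemma 4(a), and Proposition 10 gives RQ. If (M) holds and $m\notin C$, use Lemma 4(b) and Proposition 11. If (M) holds and $m\in C$, use Proposition 14. ∎

### 3.1 Comments

Lemma 1(d) removes cases 3 and 4 from the plane. This gives the full extension of the criterion in [5, Theorem 7].

COROLLARY 5. *In an intransitive planar pie game, $C(1+1)$ with isotropic mutation progresses if and only if either (P) holds, or $ER<\infty$ and $m\in C$.*

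COROLLARY 6. *A law of $R$ makes $C(1+1)$ progress on all pie games, in all dimensions, if and only if it does so on the balanced game. This happens if and only if (P) holds.*

Consider power laws, $P(R\ge r)\sim cr^{-\alpha}$. They all violate (P), since $u_k\to1-2^{-\alpha}$. For $\alpha<1$ we have $v_k\to1-\alpha$, so the hill-climber is RQ on *every* intransitive pie game. For $\alpha=1$, which includes isotropic Cauchy mutation, we have $v_k\asymp1/k$ and $ER=\infty$. Such an operator fails on every intransitive planar game, but succeeds on the majority game.

Now let $P(R\ge r)=\exp(-(\log r)^\beta)$ for $r\ge1$, with $\beta>0$. For $\beta<1$ we have $u_k\asymp k^{\beta-1}$, so (M) fails by Lemma 4(b). For $\beta>1$ the mean is finite and (P) fails. The outcomes are:

| | $\beta<1/2$ | $1/2\le\beta<1$ | $\beta=1$ | $\beta>1$ |
|---|---|---|---|---|
| balanced | progress | RQ | RQ | RQ |
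| ING | progress | RQ | RQ | progress |
| majority | progress | RQ | progress | progress |

REMARK 7. *Case 3 occurs, and its test differs from those of cases 2 and 4.*

In $\mathbb R^3$, let $C$ be the set where at least two of $x$, $y$ and $\ell_t=z\cos t-(x+y)\sin t/\sqrt2$ are positive. At $t=0$ this is the majority game and $\ell_t(m)>0$. At $t=\pi/2$ it is ING with an idle coordinate, and $\ell_t(m)<0$. Choose an intermediate $t$ with $\ell_t(m)=0$. The game is a linear image of the majority game, so it is intransitive.

The divergence theorem, applied to the Gaussian density on $C$, writes $m$ as a positive combination of the three independent wall normals. Hence some wall is positive at $m$. By symmetry both $x$ and $y$ are, so $m\in C$ and $\gamma=0$.

For Cauchy mutation, $\varphi_k^2\le n_kE\min(1,R^2/4^k)\lesssim1/k$. The test of case 3 is passed although $ER=\infty$.

Next let $P(R>r)=\frac{d}{dr}\exp(\sqrt{\log r}/\log\log r)$ for large $r$. Then $h_k\asymp v_k\asymp1/(\sqrt k\log k)$, so (M) holds. For $k^{-1/2}\le s\le1$ we have $P(\max_{i\le n_k}R_i>s2^k)\gtrsim v_k/s$. Integrating over $s$ gives $\varphi_k\gtrsim v_k\log k$, so $\sum h_k\varphi_k=\infty$.

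## 4. HEAVY TAILS

### 4.1 One Step Dominates

PROPOSITION 8. *Under (P), $C(1+1)$ progresses on every pie game. Moreover, almost surely $|Y_n|\to\infty$ and every unit vector of $C$ is a limit point of $Y_n/|Y_n|$.*

The statement about limit points is a case of [9, Theorem 6.1]. To obtain progress, we show that the errors made by keeping only one step are summable.

Proof. Under (P), all $q_k$ are positive. Let $\tau_k$ be the first $i$ with $R_i\ge2^k$. The event $A_k=\{\tau_k<\tau_{k+1}\}$ has probability $u_k$. Set

$$V_k=\mathbf 1_{A_k}\,2^{-k}\sum_{i<\tau_{k+1},\ i\ne\tau_k}R_i,\qquad s_k=\frac{E[R;R<2^k]}{2^kq_k}.$$

The total length before $\tau_k$ is independent of $A_k$ and has mean $2^ks_k$. Given $A_k$, the total length strictly between $\tau_k$ and $\tau_{k+1}$ has mean $2^{k+1}s_{k+1}$. Thus $EV_k=u_k(s_k+2s_{k+1})$.

Once $u_k\le1/4$, we have

$$s_{k+1}\le\frac{s_k/2+u_k}{1-u_k}\le\tfrac23s_k+\tfrac43u_k.$$

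So $(s_k)$ is square-summable, and $\sum EV_k<\infty$ by Cauchy–Schwarz.

For $\tau_k\le n<\tau_{k+1}$,

$$\big|Y_n/R_{\tau_k}-\Theta_{\tau_k}\big|\le V_k. \tag{5}$$

If $Y_n\in-C$ for such an $n$, Lemma 1(a) gives a wall with $|\ell(\Theta_{\tau_k})|\le V_k$. Given all the lengths, $\Theta_{\tau_k}$ has the law of $\Theta$. By (1), this event has probability $\lesssim EV_k$. The Borel–Cantelli lemma now gives progress.

Finally, $V_k\to0$ almost surely, and infinitely many $A_k$ occur. Given the lengths, the corresponding $\Theta_{\tau_k}$ are independent copies of $\Theta$. The remaining claims follow from (5). ∎

In an intransitive planar game, therefore, the hill-climber both progresses and visits every positive sector infinitely often exactly when (P) holds. In the only other case of Corollary 5 it settles in the sector containing $m$.

Funes and Pujals showed that a hill-climber without drift is RQ [5, Theorem 5]. When $m\notin C$, even traveling a distance $n^{\log n}$ is not enough.

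COROLLARY 9. *If $C(1+1)$ with isotropic mutation progresses on an intransitive pie game with $m\notin C$, then*

$$\frac{\log|Y_n|}{(\log n)^2}\to\infty\quad\text{almost surely.}$$

*For every $\eta>0$, some law of $R$ gives progress on all pie games with $\log|Y_n|=O((\log n)^{2+\eta})$ almost surely.*

Proof. By Theorem 3, (P) holds. Cauchy–Schwarz, applied to the tails of $\sum u_j^2$, gives $\log(1/q_k)\lesssim1+\sum_{j<k}u_j=o(\sqrt k)$.

Fix $A>0$ and let $k=\lceil A\log^2n\rceil$. For large $n$ we have $q_k\ge n^{-1/2}$, so $P(\tau_k>n)\le e^{-\sqrt n}$. By Borel–Cantelli and (5), eventually $|Y_n|\ge2^{k-1}$. Since $A$ is arbitrary, the first claim follows.

For the second, use the tail $\exp(-(\log r)^\beta)$ with $\beta=1/(2+\eta)$. It satisfies (P), and $P(\log R_n>(2\log n)^{2+\eta})=n^{-2}$ is summable. ∎

### 4.2 Two Steps Compete

As in [11], the obstruction is a pair of long steps of the same level.

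PROPOSITION 10. *If $\sum h_k^2=\infty$, then $C(1+1)$ is RQ on every intransitive pie game.*

Proof. Take $\delta,U_1,U_2$ from Lemma 1(c), and let $t_k=\lfloor\delta/(2a_k)\rfloor$, which tends to infinity. Let $G_k$ be the event that, for some $i<i'\le t_k$,

- steps $i$ and $i'$ have level $k$ and directions in $U_1$ and $U_2$ respectively, and
- the other steps up to time $t_k$ have total length less than $\delta2^k$.

On $G_k$ we have $Y_{t_k}\in-C$.

For a fixed pair the two requirements are independent. By Markov's inequality for the sum of the variables $\min(R_j/2^k,1)$, the second fails with probability at most $t_ka_k/\delta\le1/2$. Different pairs give disjoint events. Hence $P(G_k)\gtrsim t_k^2p_k^2\gtrsim h_k^2$ for large $k$.

For $j\ne k$, the event $G_j\cap G_k$ requires four distinct steps, two of each level. So for large $j$ and $k$,

$$P(G_j\cap G_k)\le(t_jp_j)^2(t_kp_k)^2\lesssim P(G_j)P(G_k).$$

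The Kochen–Stone lemma [8] says that this bound, together with $\sum P(G_k)=\infty$, makes infinitely many $G_k$ occur with positive probability. Apply Remark 2. ∎

## 5. LIGHTER TAILS

It remains to treat the operators satisfying (M). For these, the shape of the game matters.

### 5.1 Center of Mass Outside the Positive Region

PROPOSITION 11. *If $m\notin C$ and $\limsup u_k>0$, then $C(1+1)$ is RQ.*

Proof. The vector $m$ lies in the closure of a negative chamber $D$. Since $D$ is an open convex cone, $Y_n-S_nm\in D$ implies $Y_n\in D$.

There are an integer $L$ and a constant $c>0$ such that, for all positive numbers $r_1,\dots,r_n$,

$$\sum r_i^2\ge L\max r_i^2\ \Longrightarrow\ P\Big(\sum r_i(\Theta_i-m)\in D\Big)\ge c. \tag{6}$$

Otherwise there would be a triangular array with $\max r_i^2/\sum r_i^2\to0$ along which the probability tends to zero. By Lindeberg's theorem, the normalized sums converge to a centered Gaussian with the covariance of $\Theta$. That covariance is nonsingular, so the limit gives the open cone $D$ positive mass, a contradiction.

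If $R$ is bounded, then almost surely $R_1,\dots,R_n$ satisfy the hypothesis of (6) for all large $n$. So $P(Y_n\in D)\ge c/2$ for large $n$.

If $R$ is unbounded, let $\nu_k$ be the time of the $4L$-th step of length at least $2^k$. With probability $u_k^{4L}$, all those steps have level $k$, and then the hypothesis of (6) holds at time $\nu_k$. Thus $P(Y_{\nu_k}\in D)\ge cu_k^{4L}$, and $\nu_k\to\infty$ almost surely.

In both cases, Fatou's lemma shows that $D$ is visited infinitely often with positive probability. ∎

### 5.2 One Long Step and the Drift

Assume (M) for the rest of this section, and let $I_k$ be the set of integers in $(n_k,n_{k+1}]$. By (2),

$$a_{k+1}/a_k\to1/2,\qquad |I_k|\sim n_k\sim1/a_k.$$

We need two more estimates. First, put

$$b_k=n_{k+1}4^{-k}E[R^2;R<2^k].$$

We have $E[R^2;R<2^k]\le1+\sum_{j<k}4^{j+1}h_ja_j$, and $a_j\le2^{k-j}a_k$ for $j\le k$. Hence $b_k\lesssim2^{-k}+\sum_{j<k}2^{j-k}h_j$. Since $h_j\le v_j$, it follows that

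$$\sum b_k^2<\infty. \tag{7}$$

Second, $E\min(1,2^{-j}\sqrt{Q_n})$ is nondecreasing and subadditive in $n$. It changes by a factor of at most 2 when $j$ changes by one. Therefore

$$E\min(1,2^{-j}\sqrt{Q_n})\asymp\varphi_k\quad\text{if }n\asymp n_k\text{ and }|j-k|\text{ is bounded.} \tag{8}$$

The next lemma is a version of the trimmed strong law (compare [10]). Its proof uses Hoffmann-Jørgensen's squaring argument [6].

LEMMA 12. *Assume (M), and fix $\varepsilon=2^{-\kappa}$ with $\kappa\in\mathbb N$. Call a step $k$-long if its length is at least $\varepsilon2^k$. Almost surely, the following holds for all large $k$ and all $n\in I_k$. At most one of the first $n$ steps is $k$-long, and the sum $T_n$ of those that are not satisfies*

$$|2^{-k}T_n-\lambda m|\le4\varepsilon\quad\text{for some }\lambda\in[1/2,3].$$

Proof. The probability of two $k$-long steps by time $n_{k+1}$ is at most $(n_{k+1}q_{k-\kappa})^2\lesssim v_{k-\kappa}^2$, which is summable. Also,

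$$2^{-k}ET_n=n\,2^{-\kappa}a_{k-\kappa}(1-v_{k-\kappa})\,m=(1+o(1))\,na_k\,m.$$

For large $k$ and $n\in I_k$, the coefficient of $m$ lies in $[1/2,3]$.

For fixed $k$, the walk $W_n=2^{-k}(T_n-ET_n)$ has centered i.i.d. increments of norm at most $2\varepsilon$. By Kolmogorov's inequality, its norm exceeds $\varepsilon$ by time $n_{k+1}$ with probability at most $b_k/\varepsilon^2$. At the first such time the norm is at most $3\varepsilon$. To exceed $4\varepsilon$, the walk must then move by more than $\varepsilon$ again. By the strong Markov property, the probability of both is at most $b_k^2/\varepsilon^4$. Now use (7) and Borel–Cantelli. ∎

PROPOSITION 13. *Assume (M) and $m\in C$. If $\gamma>0$, or if $\gamma=0$ and $\sum h_k\varphi_k<\infty$, then $C(1+1)$ progresses.*

Proof. Choose $\varepsilon=2^{-\kappa}$ so small that every point within $4\varepsilon$ of $\{\lambda m:1/2\le\lambda\le3\}$ lies in $C$, and has $\ell>0$ for each wall with $\ell(m)>0$.

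Suppose $Y_n\in-C$, where $n\in I_k$ and the conclusion of Lemma 12 holds. Since $T_n\in C$, there is exactly one $k$-long step $i\le n$, and $Y_n=X_i+T_n$. Lemma 1(a) gives a wall with

$$0\le\ell(X_i)\le-\ell(T_n).$$

The choice of $\varepsilon$ forces $\ell(m)\le0$. This is impossible if $\gamma>0$, which proves that case.

Let $\gamma=0$. Then $\ell(m)=0$, and step $i$ has some level $j\ge k-\kappa$. Put $t=n_{j+\kappa+1}$, so that $t\ge n$. The following event $F_j$ has occurred: for some step $i\le t$ of level $j$ and some wall with $\ell(m)=0$,

$$|\ell(\Theta_i)|\le2^{-j}\max_{n\le t}\Big|\sum_{i'\le n,\ i'\ne i}\ell(X_{i'})\Big|. \tag{9}$$

Fix $i$ and $\ell$, and condition on all the lengths. The sums in (9) form a centered martingale independent of $\Theta_i$. By (1) and Doob's $L^2$ inequality, (9) has conditional probability

$$\lesssim\min\Big(1,\ 2^{-j}\Big(\sum_{i'\le t,\ i'\ne i}R_{i'}^2\Big)^{1/2}\Big).$$

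This bound is independent of $R_i$. Summing over $i$ and using (8), we get $P(F_j)\lesssim tp_j\varphi_j\lesssim h_j\varphi_j$. Almost surely only finitely many $F_j$ occur. Since $j\ge k-\kappa$, only finitely many $Y_n$ lie in $-C$. ∎

### 5.3 Crossing a Wall

For the converse, we count the chances that a long step points so close to a wall that the earlier displacement carries it across.

PROPOSITION 14. *Assume (M). If $\gamma<0$ and $ER=\infty$, or if $\gamma=0$ and $\sum h_k\varphi_k=\infty$, then $C(1+1)$ is RQ.*

Proof. Let $\pi_n=P(Y_{n+1}\in-C\mid X_1,\dots,X_n)$. By Lévy's conditional Borel–Cantelli lemma, $-C$ is almost surely visited infinitely often on the event $\sum\pi_n=\infty$. It suffices to show that this event has positive probability.

Choose a wall with $\ell(m)=\gamma$. Take $c$ from Lemma 1(b), and fix $\kappa\in\mathbb N$ with $2^{3-\kappa}\le c$. All sums below start at a sufficiently large index.

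Let $H_k=\{S_{n_{k+1}}\le2^{k+3}\}$. Among the first $n_{k+1}$ lengths, the sum of those below $2^k$ has mean at most $3\cdot2^k$ and variance at most $4^kb_k$. Chebyshev's inequality gives

$$P(H_k^c)\le n_{k+1}q_k+b_k\le3v_k+b_k. \tag{10}$$

On $H_k$ we have $|Y_n|\le2^{k+3}$ for $n\in I_k$. Applying Lemma 1(b) to a next step of level $k+\kappa$ gives the pathwise bound

$$\pi_n\gtrsim p_{k+\kappa}\,2^{-k}\ell(Y_n)^-\,\mathbf 1_{H_k},\qquad n\in I_k. \tag{11}$$

Write $\ell(Y_n)=\gamma S_n+\xi_n\sqrt{Q_n}$. Given all the lengths, $\xi_n$ has mean zero, variance $\operatorname{Var}\ell(\Theta)>0$, and uniformly bounded fourth moment. Hölder's inequality bounds its conditional mean absolute value from below, and the conditional mean of $\xi_n^-$ is half of that value. By the Paley–Zygmund inequality there is a constant $c_1>0$ such that

$$B_n=\{\xi_n\le-c_1\}\quad\text{satisfies}\quad P(B_n\mid R_1,R_2,\dots)\ge c_1. \tag{12}$$

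Define independent variables

$$Z_k=\begin{cases}\min\big(1,\ 2^{-k}\sum_{i\in I_{k-1}}R_i\big)&\text{if }\gamma<0,\\[4pt]\min\big(1,\ 2^{-k}(\sum_{i\in I_{k-1}}R_i^2)^{1/2}\big)&\text{if }\gamma=0.\end{cases}$$

For $n\in I_k$, the event $B_n$ implies $2^{-k}\ell(Y_n)^-\gtrsim Z_k$. So (11) yields

$$\pi_n\gtrsim w_n\mathbf 1_{B_n},\qquad\text{where } w_n=p_{k+\kappa}Z_k\mathbf 1_{H_k}.$$

The weights $w_n$ depend only on the lengths. We claim that their sum diverges almost surely.

If $\gamma<0$, use $\frac12\min(1,x)\le1-e^{-x}\le\min(1,x)$ to get $EZ_k\ge1-(1-a_k/2)^{|I_{k-1}|}\gtrsim1$. In this case $\sum h_k=\infty$ by Lemma 4(c). If $\gamma=0$, then $EZ_k\asymp\varphi_{k+\kappa}$ by (8). In both cases $\sum h_{k+\kappa}EZ_k=\infty$. The terms $h_{k+\kappa}Z_k$ are independent and lie in $[0,1]$, so their sum diverges almost surely.

By (7), (10) and Cauchy–Schwarz, $\sum h_{k+\kappa}P(H_k^c)<\infty$. Hence the terms for which $H_k$ fails have an almost surely finite sum. Since $|I_k|p_{k+\kappa}\asymp h_{k+\kappa}$, the claim follows.

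Now condition on the lengths. By (12), the averages

$$\sum_{n\le t}w_n\mathbf 1_{B_n}\Big/\sum_{n\le t}w_n\ \in[0,1]$$

have mean at least $c_1$ for all large $t$. By dominated convergence they cannot tend to zero almost surely. They do tend to zero whenever $\sum w_n\mathbf 1_{B_n}<\infty$. Thus $\sum\pi_n=\infty$ with positive probability. ∎

## 6. LARGER POPULATIONS

Could a tournament among several mutants make a lighter tail sufficient for all games? It cannot.

*Definition 7.* In each generation, $C(1+N)$ draws $N$ independent isotropic mutants of the parent. It selects the next parent from these $N+1$ points by a fixed, possibly randomized, rule that sees only the outcomes of the games among them. If one point beats all the others, the rule must select it.

THEOREM 15. *Fix $N$ and any such rule.*

1. *If (P) and (M) both fail, then $C(1+N)$ is RQ on every intransitive pie game.*
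2. *If (P) fails, then $C(1+N)$ is RQ on the balanced game.*

Proof. The steps are again i.i.d., so infinitely many visits to $-C$ with positive probability still imply RQ. Each step $X$ is zero or one of the $N$ mutations. Hence

$$P(X\text{ has level }k)\le Np_k,\qquad E\min(|X|/2^k,1)\le Na_k.$$

Let $U$ be a nonempty open set of directions in a positive chamber $D$. If the first mutation has direction in $U$ and all the others lie in $-D$, then the first mutant beats every other point, by convexity of $D$. Thus $P(X\ne0)>0$ and

$$P(X\text{ has level }k\text{ and direction in }U)\gtrsim p_k.$$

For part 1, Lemma 4(a) gives $\sum h_k^2=\infty$. Shrink each of $U_1,U_2$ into a single chamber. The three displayed estimates are all that the proof of Proposition 10 uses about the steps, and it applies with $t_k=\lfloor\delta/(2Na_k)\rfloor$.

For part 2, we may assume (M) by part 1, so $\limsup u_k>0$. If $R$ is bounded, so is $X$. Otherwise the estimates give $P(|X|<2^{k+1}\mid|X|\ge2^k)\gtrsim u_k$.

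The law of $X$ is invariant under rotation by $120^\circ$. Condition on the orbit of each step under this rotation. The steps are then independent and centered, with known lengths and covariance matrices $\frac12|X_i|^2I$. Lindeberg's theorem gives the analogue of (6) for $\sum X_i$ and any negative chamber, provided the steps are not all zero. The rest of the proof of Proposition 11 applies with $|X_i|$ in place of $R_i$. ∎

## 7. CONCLUSIONS

We classified the hill-climber's behavior for all symmetric polyhedral pie games and all fixed isotropic mutations. In intransitive planar games, the center of mass decides the outcome when the mean step length is finite, and has no influence when it is infinite. In higher dimensions the sign of the margin separates three tests, and Cauchy mutation can succeed.

A single individual can progress on every pie game while exploring every winning direction, and Pruitt's condition describes exactly the isotropic operators that achieve this. This answers the closing question of [5] within the class of isotropic hill-climbers. The cost on the balanced game is a distance $\exp(\omega(\log^2n))$ after $n$ generations, so the answer does not apply to bounded mutation.

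The proofs rely on a mutation law that is fixed and has no preferred direction. Self-adapted step sizes, coordinatewise mutation, and archives combined with heavy tails remain outside the classification.

## 8. REFERENCES

[1] D. Cliff and G. Miller. Tracking the Red Queen: Measurements of adaptive progress in co-evolutionary simulations. In *Advances in Artificial Life*, LNCS 929, pages 200–218. Springer, 1995.

[2] E. D. de Jong and J. B. Pollack. Ideal evaluation from coevolution. *Evolutionary Computation*, 12(2), 2004.

[3] R. Durrett. *Probability: Theory and Examples*. Cambridge University Press, 5th edition, 2019.

[4] K. B. Erickson. The strong law of large numbers when the mean is undefined. *Transactions of the American Mathematical Society*, 185:371–381, 1973.

[5] P. Funes and E. Pujals. Intransitivity revisited: Coevolutionary dynamics of numbers games. In *Proceedings of GECCO 2005*, pages 515–521. ACM, 2005.

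[6] J. Hoffmann-Jørgensen. Sums of independent Banach space valued random variables. *Studia Mathematica*, 52:159–186, 1974.

[7] H. Kesten and R. A. Maller. Ratios of trimmed sums and order statistics. *Annals of Probability*, 20(4):1805–1842, 1992.

[8] S. Kochen and C. Stone. A note on the Borel–Cantelli lemma. *Illinois Journal of Mathematics*, 8:248–251, 1964.

[9] A. López Hernández and A. R. Wade. Angular asymptotics for random walks. arXiv:2003.08108, 2020.

[10] R. A. Maller. Relative stability of trimmed sums. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 66:61–80, 1984.

[11] W. E. Pruitt. The contribution to the sum of the summand of maximum modulus. *Annals of Probability*, 15(3):885–896, 1987.

[12] G. Rudolph. Local convergence rates of simple evolutionary algorithms with Cauchy mutations. *IEEE Transactions on Evolutionary Computation*, 1(4):249–258, 1997.

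[13] R. Watson and J. B. Pollack. Coevolutionary dynamics in a minimal substrate. In *Proceedings of GECCO 2001*. Morgan Kaufmann, 2001.

[14] X. Yao, Y. Liu, and G. Lin. Evolutionary programming made faster. *IEEE Transactions on Evolutionary Computation*, 3(2):82–102, 1999.
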